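# The cost of testing an edge from its endpoints in the Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Bresler, Gamarnik and Shah for learning an Ising model from the Glauber dynamics decides whether two nodes are adjacent by watching those two nodes alone. We determine how long any such algorithm must watch. Fix the maximum degree $d\ge4$ and the maximum coupling, and let $\alpha$ be the strength of the weakest edge. The optimal observation time on $p$ nodes is $\Theta(\alpha^{-2}\log^2(1/\alpha)\log p)$, whereas $O(\alpha^{-2}\log p)$ suffices when all nodes are used jointly. The first rate is also minimax for learning with hidden nodes. The lower bound comes from a network of rate-one spins that imitates a direct edge down to time scale $1/\log^2(1/\alpha)$. We also show that if the two nodes are seen only at multiples of a fixed time step, however small, then time $\alpha^{-4+o(1)}$ is necessary on graphs of degree $\log^2(1/\alpha)$.

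## I. Introduction

Recordings of neurons, traders or users of a social network rarely cover every interacting unit. When two recorded units move together, one would like to know whether they interact directly or through the units that were missed.

Independent samples cannot settle this, but dynamics can. A direct influence acts at once, while an indirect one must wait for an intermediary to update. The structure learning algorithm of Bresler, Gamarnik and Shah [1] is built on this difference. It is *decoupled*: its decision about a pair $\{i,j\}$ uses only the trajectories of $i$ and $j$. This gives it a nearly quadratic runtime and makes it usable when other nodes are hidden.

This paper asks how far decoupled algorithms can be improved. Equivalently, we ask how well a hidden network can conceal its delay.

### A. Observation time of local edge tests

Theorem 1 of [1] (arXiv version) states that observation time $10^6e^{20d\beta}\alpha^{-2}\log p$ suffices, where couplings have magnitude between $\alpha$ and $\beta$. Its proof uses the estimate $1/q\le6/L$ for a probability $q$ of order $L^3$, with $L$ proportional to $\alpha$. With the correct order, the same calculation gives $\alpha^{-4}$. Gaitonde, Moitra and Mossel [2] point out a separate, repairable issue with conditioning. They also extend local tests to higher-order models, and observe that such tests recover the subgraph induced on the visible nodes.

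Later local tests also lose powers of $\alpha$. For Gaussian models, the mixing-free bounds of [3], [4] scale as $\alpha^{-5}$. Tirukkonda and Dasarathy [5] attribute the loss to undetected updates of neighbors, and reach $\alpha^{-2}$ by searching over candidate neighborhoods instead.

The lower bounds in this literature scale as $\alpha^{-1}$ [1] or $\alpha^{-2}$ [3], [4], and concern the fully observed process. They leave open whether decoupling has any inherent cost.

### B. Main results

Our main result is Theorem 2. For every $d\ge4$ and $\beta>0$, any decoupled algorithm needs time
$$\Omega\big(\alpha^{-2}\log^2(1/\alpha)\log p\big).$$
This holds at arbitrarily high temperature and from a stationary start. Theorem 1 gives a decoupled algorithm that attains the bound, at any temperature and from any start. Proposition 1 shows that the factor $\log^2(1/\alpha)$ disappears when all nodes are used jointly. Thus no decoupled algorithm can have the dependence on $\alpha$ stated in [1], and it must be corrected by exactly this factor.

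The discussion in [1] closes by asking about intermittent observations. Theorem 3 shows that for decoupled algorithms their cost is polynomial. On a class where continuous observation takes time $\alpha^{-2+o(1)}$, sampling at any fixed interval takes time at least $\alpha^{-4+o(1)}$.

Both lower bounds rest on one construction. Although every spin updates at rate one, correlation functions of degree-four networks can be combined to produce $e^{-nu}$, for any odd $n$, with a loss in amplitude of only $e^{O(n)}$.

### C. Other related work

Regression methods for the fully observed dynamics are studied in [6], [7], and learning from spin flips alone in [8]. Hidden nodes in other dynamical models are treated in [9], [10].

Several of our tools are borrowed. Legendre kernels are standard in nonparametric estimation [11], and polynomial extrapolation to time zero has been used to learn quantum Hamiltonians [12]. Lemma 4 is a classical high-temperature duality estimate [13], and Lemma 5 is a form of the fluctuation–dissipation relation [14]. The target function in Section IV-E is a Müntz reproducing kernel [15]. Isolating a coefficient by interpolating over gadgets is familiar from counting complexity [16]. Analyticity of hidden Markov filters appears in [17].

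### D. Outline

Section II sets up the problem and Section III gives the upper bounds. Section IV proves the matching lower bound. Section V treats intermittent observations.

## II. Problem statement

### A. Ising model

Let $G=(V,E)$ have $p$ nodes and maximum degree at most $d$. The Gibbs distribution on $\{-1,+1\}^V$ is
$$\pi(\sigma)\propto\exp\Big(\sum_{\{v,v'\}\in E}\theta_{vv'}\sigma_v\sigma_{v'}\Big).$$
The model is *admissible* if $\alpha\le|\theta_e|\le\beta$ on every edge. We set $\theta=0$ on non-edges, write $\partial v$ for the neighbors of $v$, and abbreviate $\ell=\log(1/\alpha)$.

### B. The Glauber dynamics

Each node $v$ has an independent rate-one Poisson process $\Pi_v$ of update times. At an update it takes the value $\xi\in\{-1,+1\}$ with probability $(1+\xi m_v)/2$, where
$$m_v(\sigma)=\tanh\Big(\sum_{v'}\theta_{vv'}\sigma_{v'}\Big).$$
Let $U_v\phi$ be the expected value of a function $\phi$ after one update of $v$. The generator is $\mathcal L=\sum_v(U_v-I)$, and $P_u=e^{u\mathcal L}$ is reversible with respect to $\pi$. We write $\sigma^t$ for the state at time $t$ and $\sigma^{t-}$ for the state just before.

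### C. Pair tests

As in [1], update times are observed. The *record* of a node consists of its initial value, its update times in $[0,T]$, and the values drawn at those times.

A *pair test* is a possibly randomized rule that sees the records of $i$ and $j$ and decides whether $\{i,j\}\in E$. It has error $\delta$ if it is wrong with probability at most $\delta$ for every admissible model and initial state. A *decoupled algorithm* decides every pair by a pair test.

In the *hidden-node problem*, the learner sees the records of a subset of $V$ and must output the induced subgraph. It may use these records jointly.

## III. Structure learning algorithm

### A. Idealized test

Multiply the value that $i$ draws at an update by the value that $j$ erases at an update. Start from state $x$ and suppose no other node updates. The product has mean $x_jm_i(x)$ if $i$ goes first, and mean $x_jU_jm_i(x)$ if $j$ goes first. With $h=\sum_{v\ne j}\theta_{iv}x_v$, the difference is
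$$J(x)=\frac{1-x_jm_j(x)}2\,\big[\tanh(h+\theta_{ij})-\tanh(h-\theta_{ij})\big].$$
The first factor is at least $\frac12e^{-2\beta d}$, and $\tanh'\ge e^{-2\beta d}$ on $[-\beta d,\beta d]$. Hence
$$J\equiv0\ \text{ for a non-edge},\qquad \operatorname{sign}(\theta_{ij})\,J\ge\kappa:=\alpha e^{-4\beta d}\ \text{ for an edge}.\tag{1}$$

If all nodes are visible, the idealized situation can be found by the neighborhood search of [18], [5].

**Proposition 1.** *For fixed $d$ and $\beta$, the graph can be recovered from all $p$ records with probability $1-1/p$ in observation time $O(\alpha^{-2}\log p)$.*

*Proof.* Divide time into unit windows, and let $A\subseteq V\setminus\{i,j\}$ have size at most $4d$. If $i$ and $j$ update exactly once in a window, at times $s$ and $t$, and no node of $A$ updates, set $X_A=\operatorname{sign}(t-s)\sigma_i^s\sigma_j^{t-}$. Otherwise set $X_A=0$. When $A$ contains $A^*=(\partial i\cup\partial j)\setminus\{i,j\}$, the mean of $X_A$ from state $x$ is $\frac12e^{-2-|A|}J(x)$.

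Declare a non-edge if some $A$ of size at most $2d$ has the following property: for every $A'$ of size at most $2d$, the average of $X_{A\cup A'}$ over windows has magnitude below $\frac14e^{-2-4d}\kappa$. For a non-edge take $A=A^*$, and for an edge take $A'=A^*$. Azuma's inequality and a union bound over $p^{O(d)}$ sets finish the proof. ∎

### B. Extrapolating to zero lag

A pair test cannot check that the neighbors stayed quiet. We remove their effect by extrapolating in the lag between the two updates. Put
$$L=\frac1{24(d+1)},\qquad K=\lceil2\log_2(64/\kappa)\rceil.$$
Let $\varphi_0,\varphi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\varphi_n(0)^2=2n+1$. Set $w=\sum_{n<K}\varphi_n(0)\varphi_n$. Then $\int_0^1w^2=K^2$, and $\int_0^1w\psi=\psi(0)$ for every polynomial $\psi$ of degree less than $K$. On the window $[0,3L)$ define
$$X=\sum_{t\in\Pi_j\cap[L,2L)}\ \sum_{s\in\Pi_i:\,|s-t|<L}\operatorname{sign}(t-s)\,w\Big(\frac{|t-s|}L\Big)\,\sigma_i^s\,\sigma_j^{t-}.$$

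**Lemma 1.** *From any state $x$ we have $\mathbb E_xX^2\le3L^2K^2$. For a non-edge, $|\mathbb E_xX|\le\frac14\kappa L^2$. For an edge, $\operatorname{sign}(\theta_{ij})\mathbb E_xX\ge\frac34\kappa L^2$.*

*Proof.* By the Mecke formula [19], the mean of a sum over $s\in\Pi_i$ and $t\in\Pi_j$ is the integral of the mean summand with updates inserted at $s$ and $t$. Let $\mathcal A\phi=U_i(\sigma_i\phi)$ and $\mathcal B\phi=\sigma_jU_j\phi$. Then
$$\mathbb E_xX=L\int_L^{2L}\!\!\int_0^1w(y)\,g_t(Ly)\,dy\,dt,\qquad g_t(u)=\big(P_{t-u}\mathcal AP_u\sigma_j-P_t\mathcal BP_um_i\big)(x),$$
and $g_t(0)=P_tJ(x)$.

Let $[\phi]_k$ be the least value of $\sum_r\|\phi_r\|_\infty$ over decompositions $\phi=\sum_r\phi_r$ into functions of at most $k(d+1)$ spins. Only those spins contribute to $\mathcal L\phi_r$, so $[\mathcal L\phi]_{k+1}\le2k(d+1)[\phi]_k$. Also $[\mathcal A\phi]_{k+1}\le[\phi]_k$. Therefore, if $[\phi]_1\le1$,
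$$\|\mathcal L^n\mathcal A\mathcal L^{n'}\phi\|_\infty\le(2d+2)^{n+n'}(n+n'+1)!.$$
For complex $u,u'$ with $|u|+|u'|\le6L$, summing the exponential series gives $\|P_{u'}\mathcal AP_u\phi\|_\infty\le\sum_n(n+1)2^{-n}=4$. The same holds for $\mathcal B$.

Thus $|g_t|\le8$ on the disc $|u|\le2L$. By Cauchy's estimate, $g_t$ is within $2^{4-K}$ of its Taylor polynomial of degree $K-1$ on $[0,L]$. The inner integral therefore differs from $P_tJ(x)$ by at most $K2^{4-K}\le\kappa/4$. The claims about the mean follow from (1).

Let $W(s,t)$ be the magnitude of the weight in $X$. Expanding the square according to which update times coincide bounds $\mathbb E_xX^2$ by
$$\iint W^2+\int\Big(\int W\,ds\Big)^2dt+\int\Big(\int W\,dt\Big)^2ds+\Big(\iint W\Big)^2.$$
By Cauchy–Schwarz this is at most $(1+3L)^2\iint W^2=2(1+3L)^2L^2K^2\le3L^2K^2$. ∎

### C. The pair test

Divide time into $\lceil8\log(1/\delta)\rceil$ batches, each consisting of $n=\lceil192K^2/(\kappa L)^2\rceil$ windows. A batch votes for an edge if its average of $X$ has magnitude at least $\kappa L^2/2$. Output the majority vote.

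**Theorem 1.** *For $\delta\le1/2$, this pair test has error $\delta$ and observation time*
$$O\big(d\,\kappa^{-2}\log^2(1/\kappa)\log(1/\delta)\big),\qquad\kappa=\alpha e^{-4\beta d},$$
*with an absolute constant. Taking $\delta=p^{-3}$ recovers the subgraph induced on any set of visible nodes with probability $1-1/p$.*

*Proof.* Subtract from each $X$ its conditional mean given the past. The batch average of these martingale differences has variance at most $3L^2K^2/n$. By Lemma 1, a wrong vote requires this average to have magnitude at least $\kappa L^2/4$. By Chebyshev's inequality, that has conditional probability at most $1/4$. The Azuma–Hoeffding inequality now bounds the error of the majority by $\delta$. ∎

For fixed $d,\alpha,\beta$, testing all pairs takes expected runtime $O(p^2\log p)$.

## IV. A lower bound for pair tests

An *environment* consists of a zero-field Ising model, with degrees at most $4$ and couplings of magnitude at most $1/10$, and two linear forms $f,g$ in its spins. The coefficients of each form have total magnitude at most $3$. With $\pi$ and $P_u$ referring to the environment alone, define
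$$C(u)=\pi(fP_ug)=\pi(gP_uf).$$

We attach two new nodes $i,j$ by adding $a\sigma_if+b\sigma_jg+\theta\sigma_i\sigma_j$ to the exponent of the Gibbs distribution. The two models to be compared are
$$\mathcal M_0:\ b=a,\ \ \theta=0;\qquad\qquad\mathcal M_1:\ b=-a,\ \ \theta=2a^2C(0).\tag{2}$$
Both start from stationarity. To leading order, the current value of $j$ biases $i$ by $\theta+abC(0)$, which is the same in both. They differ in their memory: a value that $j$ erased $u$ time units ago still contributes $abC(u)$. We will make this memory very short.

**Theorem 2.** *Fix $d\ge4$ and $\beta>0$. There are $c,\alpha_0>0$, depending only on $\beta$, such that the following hold for $\alpha\le\alpha_0$.*

*(i) If $p\ge\ell^5$, every pair test with error $\delta\le1/8$ has $T\ge c\,\alpha^{-2}\ell^2\log(1/\delta)$.*

*(ii) If $p\ge\ell^{10}$, every decoupled algorithm with worst-case success probability at least $1/2$ has $T\ge c\,\alpha^{-2}\ell^2\log p$. The same holds for every algorithm for the hidden-node problem.*

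The theorem follows from two lemmas, whose proofs take up the rest of the section.

**Lemma 2.** *Let $Q_0,Q_1$ be the laws of the records of $i$ and $j$ under (2). For $a$ below an absolute constant,*
$$\mathrm{KL}(Q_1\|Q_0)\le O(T+1)\Big(a^4\int_0^\infty C(u)^2du+a^6\Big),$$
*where the implied constant is absolute.*

**Lemma 3.** *For each $\beta>0$ there is $B$ such that, for all large $K$, some environment on $O(K^4)$ nodes satisfies*
$$C(0)\ge e^{-BK},\qquad\int_0^\infty C(u)^2du\le\frac{20\,C(0)^2}{K^2}.$$
*Its couplings have magnitude in $[e^{-BK},\beta]$, and the nonzero coefficients of $f,g$ have magnitude in $[e^{-BK},1]$. Both models in (2) have maximum degree at most $4$.*

*Proof of Theorem 2.* Take $K=\lfloor\ell/(6B)\rfloor$, and choose $a$ so that $2a^2C(0)=\alpha$. Since $\alpha^{1/6}\le C(0)\le9$, we have $\alpha/18\le a^2\le\alpha^{5/6}$. For small $\alpha$, both models are therefore admissible and have at most $\ell^5$ nodes. We pad with isolated nodes as needed. The lemmas give
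$$\mathrm{KL}(Q_1\|Q_0)\le O(T+1)\big(\alpha^2K^{-2}+\alpha^{5/2}\big)=O\big((T+1)\,\alpha^2\ell^{-2}\big).$$
By the Bretagnolle–Huber inequality [11], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. This proves (i).

For (ii), take $M=\lfloor\sqrt p\rfloor$ disjoint components, each equal to $\mathcal M_0$ or $\mathcal M_1$ according to an independent fair coin. Reveal the records of the $M$ distinguished pairs. Either kind of algorithm must guess all the coins from these records. The components are independent, so the best rule succeeds with probability at most $(1-\frac14e^{-\mathrm{KL}})^M$. Success probability $1/2$ forces $\mathrm{KL}\ge\log(M/3)$. ∎

### A. High-temperature estimates

Write $\sigma_A=\prod_{v\in A}\sigma_v$. For a function $\phi=\sum_A\hat\phi(A)\sigma_A$ and a complex measure $\mu$, set
$$\|\phi\|=\sum_A|\hat\phi(A)|,\qquad\|\mu\|_*=\max_A|\mu(\sigma_A)|.$$
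These norms are dual. They satisfy $\|\phi\psi\|\le\|\phi\|\|\psi\|$ and $\|\phi\mu\|_*\le\|\phi\|\|\mu\|_*$, and probability measures have norm one.

**Lemma 4.** *Suppose degrees are at most $4$, couplings are complex with modulus at most $1/10$, and external fields have modulus at most $1/20$. Then $\|P_u\phi\|\le\|\phi\|$, and $\|\mu P_u\|_*\le e^{-u/2}\|\mu\|_*$ whenever $\mu(1)=0$. In zero field, $\|P_u\phi\|\le e^{-u/2}\|\phi\|$ for odd $\phi$, and $\pi$ extends holomorphically in the couplings with $\|\pi\|_*\le1$.*

*Proof.* The Taylor coefficients of $\tanh$ and $\tan$ agree in magnitude, so $\|m_v\|\le\tan(0.45)<\frac12$. For small $\eta>0$,
$$(I+\eta\mathcal L)\sigma_A=(1-\eta|A|)\sigma_A+\eta\sum_{v\in A}m_v\sigma_{A\setminus v}$$
has norm at most $1-\eta|A|/2$. Hence $P_u$ is a contraction, and it contracts by $e^{-u/2}$ modulo constants. Duality gives the claim for measures. In zero field $P_u$ preserves odd functions, which have no constant term. Finally, the constant term of $P_u\phi$ is holomorphic in the couplings and converges uniformly as $u\to\infty$. For real couplings its limit is $\pi(\phi)$. ∎

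For functions of time that vanish at infinity we use the norm
$$\|F\|_\circ=\int_0^\infty e^{u/4}|F'(u)|\,du,$$
which satisfies $|F(u)|\le e^{-u/4}\|F\|_\circ$. In zero field let $C_{kl}(u)=\pi(\sigma_kP_u\sigma_l)$. Since $\|\mathcal L\sigma_l\|\le\frac32$, Lemma 4 gives $|C_{kl}'(u)|\le\frac32e^{-u/2}$, and so $\|C_{kl}\|_\circ\le6$.

Suppose the couplings are polynomials in a parameter $z$, bounded by $1/10$ for $|z|\le1/10$. Writing $[z^n]$ for a Taylor coefficient, Cauchy's estimate gives
$$\big\|[z^n]\,C_{kl}\big\|_\circ\le6\cdot10^n.\tag{3}$$
By spin-flip symmetry, $C_{kl}=0$ when $k$ and $l$ lie in different components.

### B. Bound on KL divergence

*Proof of Lemma 2.* Work in either model. Let $\nu_t$ be the conditional law of the environment given the two records up to time $t$. Between updates of $i$ and $j$, it evolves under the dynamics with external field $h_t=a\sigma_i^tf+b\sigma_j^tg$. That dynamics has generator $\mathcal L_h$ and stationary law
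$$\pi_h=(1+h)\pi+O(a^2).$$
Errors in measures are in $\|\cdot\|_*$ throughout. The fields have total magnitude at most $6a$, so $\mathcal L_h-\mathcal L$ has operator norm $O(a)$.

Let $\mu_t=\nu_t-\pi_{h_t}$. It has total mass zero, and $\mu_0=0$. Define
$$Z_t=1+\sum_{s\in\Pi_i\cup\Pi_j,\ s\le t}e^{-(t-s)/4}.$$
Then $\mathbb EZ_t^4=O(1)$, and $Z_s\le e^{(t-s)/4}Z_t$ for $s\le t$.

If $i$ updates to $\xi$, Bayes' rule changes $\nu$ by
$$\frac{\xi\,(m_i-\nu(m_i))}{1+\xi\,\nu(m_i)}\,\nu,\qquad m_i=af+\theta\sigma_j+O(a^3).\tag{4}$$
The same holds for $j$. Every jump of $\mu$ is thus $O(a)$, and Lemma 4 gives $\|\mu_t\|_*=O(aZ_t)$.

Substituting $\nu=\pi+O(aZ_s)$ into (4) shows that, at an update of $i$ at time $s$, the jump of $\nu$ is $a\xi f\pi+O(a^2Z_s)$. The jump of $\pi_h$ is $a(\xi-\sigma_i^{s-})f\pi+O(a^2)$. So $\mu$ jumps by $a\sigma_i^{s-}f\pi+O(a^2Z_s)$. Duhamel's formula with respect to $P_u$ now gives
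$$\mu_t=a\sum_{s\in\Pi_i,\,s\le t}\sigma_i^{s-}(f\pi)P_{t-s}+b\sum_{s\in\Pi_j,\,s\le t}\sigma_j^{s-}(g\pi)P_{t-s}+O(a^2Z_t^2).$$
Indeed, the errors in the jumps and the drift $\mu_s(\mathcal L_{h_s}-\mathcal L)$ have mass zero and norm $O(a^2Z_s)$. By time $t$ they are damped by $e^{-(t-s)/2}$.

The conditional mean of an update of $i$ at time $t$ is therefore
$$\nu_{t-}(m_i)=(\theta+abC(0))\sigma_j^{t-}+ab\,\Xi_t+a^2R_t+O(a^3Z_t^2),\qquad\Xi_t=\sum_{s\in\Pi_j,\,s<t}\sigma_j^{s-}C(t-s).$$
Here $R_t$ is a function of the record of $i$ that is the same in both models. The first term is also the same, by (2). For any given records, the two conditional means thus differ by $2a^2\Xi_t+O(a^3Z_t^2)$.

Given the update times, each successive value of $\sigma_j$ has conditional mean $O(a)$ given the earlier values. Split $\Xi_t$ into a martingale and the sum of these means. Using $|C(u)|\le9e^{-u/2}$, we get
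$$\mathbb E\,\Xi_t^2\le2\int_0^\infty C^2+O(a^2).$$

Two $\pm1$ variables with means $y,y'\in[-\frac12,\frac12]$ have divergence at most $\frac43(y-y')^2$. Updates arrive at rate one in both models. By the chain rule, the updates of $i$ contribute $O(T)(a^4\int C^2+a^6)$, and by symmetry so do those of $j$.

Finally, the initial law of $(\sigma_i,\sigma_j)$ is proportional to
$$e^{\theta\sigma_i\sigma_j}\pi(e^h)=1+\tfrac12a^2\pi(f^2+g^2)+(\theta+abC(0))\sigma_i\sigma_j+O(a^3).$$
It contributes $O(a^6)$. ∎

### C. Series and parallel connections

Define
$$(F\circ G)(u)=F(0)G(u)-\int_0^uF(s)G'(u-s)\,ds.$$
Then $-(F\circ G)'$ is the convolution of $F'$ and $G'$. So $\circ$ is commutative and associative, and $\|F\circ G\|_\circ\le\|F\|_\circ\|G\|_\circ$. Below, powers of functions of time are taken with respect to $\circ$, except inside integrals.

Let $e_n(u)=e^{-nu}$, and let $S=e_1$, the correlation function of an isolated node. Write $\partial=d/du$. The function $Y=S\circ F$ is the solution of $(1+\partial)Y=F$ with $Y(0)=F(0)$. Consequently
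$$F=-F'(0)\,S+S\circ(1+\partial)F.\tag{5}$$

**Lemma 5.** *Take two disjoint zero-field models, the first containing nodes $k,v$ and the second containing $v',l$. Join $v$ to $v'$ with coupling $z$. Then $[z]\,C_{kl}=C_{kv}\circ C_{v'l}$.*

*Proof.* Differentiate $\pi(\sigma_kP_u\sigma_l)$ at $z=0$. The derivative of $\pi$ is $\sigma_v\sigma_{v'}\pi$, which contributes $C_{kv}(0)C_{v'l}(u)$. The derivative of $P_u$ is $\int_0^uP_s\dot{\mathcal L}P_{u-s}\,ds$.

On functions $\phi$ of the second model, $\dot{\mathcal L}\phi=\sigma_v\mathcal D\phi$, where $\mathcal D$ is the derivative of that model's generator with respect to a field at $v'$. Differentiating the stationarity equation in this field gives $\pi(\mathcal D\phi)=-\pi(\sigma_{v'}\mathcal L\phi)$. With $\phi=P_{u-s}\sigma_l$, the second contribution is $-\int_0^uC_{kv}(s)C_{v'l}'(u-s)\,ds$. ∎

A *network* is a connected graph $H$ of maximum degree at most $4$ with terminals $k,l$. Either $H$ is the single node $k=l$, or the terminals are distinct and have degree at most $3$. Let $F_H$ be the coefficient of $\prod_{e\in H}\theta_e$ in the Taylor expansion of $C_{kl}$. By Lemma 5, joining networks $H,H'$ in series by one edge gives a network with coefficient $F_H\circ F_{H'}$.

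Series connections cannot create new decay rates. These come from the cubic term of $\tanh$.

**Lemma 6.** *Let $H_1,H_2,H_3$ be networks with terminals $k_r,l_r$ and coefficients $F_r$. Form $H$ by joining a new terminal $k$ to every $k_r$, and a new terminal $l$ to every $l_r$. Then*
$$F_H=S^2\circ\Big(4F_1F_2F_3-4\sum_rF_r\prod_{s\ne r}F_s(0)+6\,S^2\circ F_1\circ F_2\circ F_3\Big),$$
*where $F_1F_2F_3$ is the pointwise product.*

*Proof.* We have $(I+\mathcal L)\sigma_v=m_v$. By reversibility,
$$(1+\partial)C_{kl}=\pi(\sigma_kP_um_l),\qquad(1+\partial)^2C_{kl}=\pi(m_kP_um_l).$$
Both equal $C_{kl}(0)$ at $u=0$, because $k$ and $l$ are distinct and not adjacent. Hence $C_{kl}=S^2\circ\pi(m_kP_um_l)$.

Call the six new couplings $a_r,b_r$, and let $C_r$ be the terminal correlation of $H_r$ alone. We extract the coefficient of $\prod_ra_rb_r$ in $\pi(m_kP_um_l)$. The multilinear part of $m_k$ is
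$$\sum_ra_r\sigma_{k_r}-2\prod_ra_r\sigma_{k_r},$$
and similarly for $m_l$. A coupling supplied by $m_k$ or $m_l$ is set to zero in $\pi$ and $P_u$. There are four cases.

- The two cubic terms give $4C_1C_2C_3$.
- Take the $r$th linear term on one side and the cubic term on the other. Then $H_r$ is isolated, and the other two networks are joined through one terminal. By Lemma 5 at time zero, this gives $-2C_r\prod_{s\ne r}C_s(0)$. Each $r$ occurs twice.
- Two linear terms with the same index $r$ leave $H_r$ isolated. The result does not depend on the other four couplings, so it contributes nothing.
- Two linear terms with indices $r\ne s$ leave the chain $H_r,\,l,\,H_t,\,k,\,H_s$, where $t$ is the third index. By Lemma 5 this gives $S^2\circ C_1\circ C_2\circ C_3$. There are six such terms.

Now take the multilinear coefficient in the couplings inside the $H_r$. ∎

### D. Synthesizing fast exponentials

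**Lemma 7.** *For odd $n$, we can write $e_n=\sum_Hc_HF_H$ using networks with at most $3(n-1)$ edges and with $\sum_H|c_H|\le e^{O(n)}$.*

*Proof.* We use induction, writing $W_n\ge1$ for the bound on $\sum|c_H|$. The single node gives $W_1=1$. For $n\ge3$, write $n=n_1+n_2+n_3$ with odd parts differing by at most $2$. Each part is at least $n/7$.

The formula in Lemma 6 is trilinear, and $e_{n_1}e_{n_2}e_{n_3}=e_n$. It therefore gives
$$S^2\circ e_n=\tfrac14\Theta+S^2\circ\sum_re_{n_r}-\tfrac32\,S^4\circ e_{n_1}\circ e_{n_2}\circ e_{n_3},$$
where $\Theta$ is a combination of coefficients of parallel networks, with total weight at most $\prod_rW_{n_r}$. Applying (5) twice,
$$e_n=nS-n(n-1)S^2+(n-1)^2\,S^2\circ e_n.$$
Every network used has at most $\sum_r3(n_r-1)+6=3(n-1)$ edges, and we may take $W_n=6n^2\prod_rW_{n_r}$. Since $\sum_r\sqrt{n_r}\ge1.1\sqrt n$, induction gives $\log W_n\le c_0(n-\sqrt n)$ for a large absolute constant $c_0$. ∎

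This expansion involves Taylor coefficients, and may have exponentially many terms. We next replace it by polynomially many actual Ising models.

**Lemma 8.** *Let $F=\sum q_ne_n$, the sum being over odd $n\le M$. Let $N\ge3M$ be an integer and let $0<\tau\le1/20$. There are at most $10M^2N$ networks, each with at most $3M$ nodes and with couplings of magnitude in $[\tau/N,\tau]$, whose terminal correlations $C_r$ satisfy*
$$\Big\|F-\sum_rc_rC_r\Big\|_\circ\le12\,W_0\,(110\tau)^N,\qquad\sum_r|c_r|\le11^NW_0,$$
*for some real $c_r$. Here $W_0=e^{O(M)}\tau^{-3M}\sum|q_n|$.*

*Proof.* Expand $F$ by Lemma 7. For a network $H$ with $m$ edges and a sign vector $\varsigma$, let $C_{H,\varsigma}(z)$ be its terminal correlation with couplings $z\varsigma_e$. A monomial of degree $m$ that is odd in each of $m$ variables is multilinear. Hence
$$F_H=2^{-m}\sum_\varsigma\Big(\prod_e\varsigma_e\Big)[z^m]\,C_{H,\varsigma}.$$

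At $z=0$ the generator is diagonal in the basis $\sigma_A$, with eigenvalues $-|A|$. By Duhamel's expansion, every $[z^m]C_{H,\varsigma}$ lies in the span of the functions $u^se^{-nu}$ with integers $0\le s<3M$ and $1\le n\le3M$. By Carathéodory's theorem, $F$ is a combination of at most $9M^2+1$ of these Taylor coefficients, with no increase in total weight.

Consider the Lagrange basis polynomials for the points $r/N$, $1\le r\le N$. Their coefficients have total magnitude at most
$$\sum_{r=1}^N\frac{(2N)^{N-1}}{(r-1)!\,(N-r)!}=\frac{(4N)^{N-1}}{(N-1)!}\le11^N.$$
So, on polynomials of degree less than $N$, the functional $[z^m]$ is a combination of evaluations at $z=r\tau/N$ with total weight at most $\tau^{-m}11^N$. By (3), at these points $C_{H,\varsigma}$ is within $12(10\tau)^N$ of its Taylor polynomial of degree $N-1$. Apply this to each remaining term. ∎

### E. Assembling the environment

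*Proof of Lemma 3.* Constants in this proof may depend on $\beta$.

**The target.** Let $\Lambda=\{1,3,\dots,2K-1\}$, whose elements sum to $K^2$. Let $\Phi=\sum_{n\in\Lambda}q_ne_n$ be the function with Laplace transform
$$\hat\Phi(z)=\frac1{2K^2}\Big(1-\prod_{n\in\Lambda}\frac{z-n}{z+n}\Big).$$
Then
$$\Phi(0)=\lim_{z\to\infty}z\hat\Phi(z)=1,\qquad\int_0^\infty\Phi(u)^2du=\sum_nq_n\hat\Phi(n)=\frac1{2K^2}.\tag{6}$$
For $n=2r-1$, the residue at $-n$ gives
$$|q_n|\le\frac n{K^2}\cdot\frac{(2K)^{K-1}}{(r-1)!\,(K-r)!},$$
so $\sum|q_n|\le e^{O(K)}$.

The derivatives of $\Phi$ are much smaller than its coefficients. Write $\Phi=x\psi(x)$ with $x=e^{-u}$ and $\deg\psi<2K$. Markov's inequality for polynomials [15] gives $\|\psi'\|_\infty\le8K^2\|\psi\|_\infty$ on $[0,1]$. Thus $|\psi|\ge\frac12\|\psi\|_\infty$ on an interval of length $1/(16K^2)$. Since $\int_0^1x\psi(x)^2dx=1/(2K^2)$, we get $\|\psi\|_\infty\le32K$. The operator $\partial$ acts by $\psi\mapsto-\psi-x\psi'$, so each derivative costs a factor $O(K^2)$.

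Set $D=\lceil4\log_2K\rceil$. Iterating (5) gives
$$\Phi=\sum_{r=1}^{2D+2}\lambda_rS^r+S^{2D+2}\circ\Psi,\qquad\Psi=(1+\partial)^{2D+2}\Phi,\tag{7}$$
with $\lambda_r=-((1+\partial)^{r-1}\Phi)'(0)$. By the previous paragraph,
$$|\lambda_r|\le e^{O(\log^2K)},\qquad\|\Psi\|_\circ\le e^{O(\log^2K)}.\tag{8}$$

The coefficients of $\Psi$ in the $e_n$ are still $e^{O(K)}$. Apply Lemma 8 to $\Psi$, with $\tau=\min(\beta,10^{-3})$ and $N$ a large multiple of $K$. This yields $O(K^3)$ networks $H_r$, each with $O(K)$ nodes, such that
$$\Big\|\Psi-\sum_rc_rC_r\Big\|_\circ\le e^{-K},\qquad\sum_r|c_r|\le e^{O(K)}.\tag{9}$$

**Summing with bounded degree.** Take two complete binary trees of depth $D$, with roots $o,o'$ and all couplings equal to $\epsilon=e^{-\sqrt K}$. In one tree alone, let $\epsilon^s\Gamma_s$ be the correlation between the root and a node of depth $s$. By symmetry it is the same for all such nodes. Every monomial in its Taylor expansion contains all $s$ edges of the connecting path. Lemma 5 and (3) therefore give
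$$\|\Gamma_s-S^{s+1}\|_\circ\le12\cdot10^{s+1}\epsilon.\tag{10}$$

Connect the trees by the following *bridges*, each joining two nodes of equal depth.

| Bridge | Depth | Weight $\omega$ |
|---|---|---|
| a single node | $s$, for each $0\le s<D$ | $\lambda_{2s+3}\,\epsilon^{-2s}$ |
| a single edge | $s$, for each $1\le s\le D$ | $\lambda_{2s+2}\,\epsilon^{-2s}$ |
| the network $H_r$ | $D$ | $c_r\,\epsilon^{-2D}$ |

Since $2^D\ge K^4$, we can arrange that no tree node meets two bridges. Omit the bridges with $|\omega|<e^{-K}$. Let $W=e^{O(K)}$ be at least $1$ and at least every $|\omega|$. Put $\eta=e^{-K}/W$ and $\gamma=\eta^2/W$. A single-edge bridge gets coupling $\eta^2\omega/W$. Any other bridge is attached at its terminals by two edges, with couplings $\eta$ and $\eta\omega/W$.

Expand $C_{oo'}$ in the attaching couplings. It vanishes when every bridge is broken, so each monomial contains all the attaching couplings of some bridge. The terms of order $\eta^2$ thus come from single bridges, and Lemma 5 evaluates them. By (3), the higher orders total $O(\eta^3)=\gamma\cdot O(e^{-K})$. Allowing for the omitted bridges,
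$$\frac{C_{oo'}}\gamma=\sum_{s<D}\lambda_{2s+3}\,\Gamma_s^2\circ S+\sum_{s\ge1}\lambda_{2s+2}\,\Gamma_s^2+\Gamma_D^2\circ\sum_rc_rC_r+O(K^3e^{-K})$$
in the norm $\|\cdot\|_\circ$.

All the networks $H_r$ share the factor $\Gamma_D^2$, so the cancellation in (9) is preserved. We first replace $\sum c_rC_r$ by $\Psi$, and then use (8) and (10) to replace each $\Gamma_s$ by $S^{s+1}$. Comparing with (7) gives
$$\big\|C_{oo'}/\gamma-(\Phi-\lambda_1S-\lambda_2S^2)\big\|_\circ\le e^{O(\log^2K)}\,\epsilon.$$

**The last two terms.** Add an isolated node $v$ and an isolated edge $\{v',v''\}$ with coupling $\epsilon$. Set
$$f=\sigma_o+\gamma\lambda_1\sigma_v+\gamma\lambda_2\epsilon^{-1}\sigma_{v'},\qquad g=\sigma_{o'}+\sigma_v+\sigma_{v''},$$
dropping a term of $f$ if its $\lambda_r$ has magnitude below $e^{-K}$. We have $C_{vv}=S$ and $C_{v'v''}=\epsilon S^2+O(\epsilon^2)$. Hence $\|C/\gamma-\Phi\|_\circ\le1/K$ for large $K$. By (6),
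$$C(0)\ge\gamma/2,\qquad\int_0^\infty C(u)^2du\le5\gamma^2/K^2\le20\,C(0)^2/K^2.$$

All couplings and coefficients lie in the stated ranges, and there are $O(K^4)$ nodes. A root is adjacent to two children, at most one bridge, and one of $i,j$. Any other tree node has at most three tree edges and one bridge. Each of $i,j$ has at most three neighbors in the environment. So all degrees are at most $4$. ∎

## V. A lower bound for intermittent observations

Fix $\Delta>0$. Suppose the test sees only the snapshots $(x_n,y_n)=(\sigma_i^{n\Delta},\sigma_j^{n\Delta})$ for $0\le n\le T/\Delta$. Constants in this section may depend on $\Delta$.

**Theorem 3.** *Let $d=\lceil\ell^2\rceil$, $\beta=1/d$ and $p\ge\ell^3$. For small $\alpha$, every test of $\{i,j\}\in E$ from these snapshots with error $\delta\le1/8$ has*
$$T\ge\alpha^{-4}\,e^{-O(\ell^{3/4})}\log(1/\delta).$$

On the same class, Theorem 1 needs only time $O(\alpha^{-2}\ell^4\log(1/\delta))$. The proof again uses the models (2), with the following substitute for Lemma 2.

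**Lemma 9.** *Let $Y=S^2\circ C-C(0)S^2$. For $a$ below a constant, the laws $Q_0,Q_1$ of the snapshots satisfy*
$$\mathrm{KL}(Q_1\|Q_0)\le O(T+1)\Big(a^4\Big(\sum_{n\ge0}|Y(n\Delta)|\Big)^2+a^8\Big).$$

*Proof.* Let $a$ be complex. View a function of all spins as four functions of the environment, indexed by $(\sigma_i,\sigma_j)$, and take the largest of their norms. In this norm the generator is within $O(|a|)$ of its value at $a=0$, where it generates a contraction semigroup.

Each block of the time-$\Delta$ transition operator is therefore $\rho\,(P_\Delta+O(|a|))$. Here $\rho$ is the corresponding transition probability of two isolated spins, which is bounded below. The conditional law of the environment is updated by applying a block and normalizing. For $|a|$ below a constant, this update preserves the set
$$\{\nu:\ \nu(1)=1,\ \|\nu-\pi\|_*\le1\},$$
because Lemma 4 bounds the new distance to $\pi$ by $e^{-\Delta/2}+O(|a|)$. The initial conditional law $\pi_h$ lies in this set.

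So the conditional probability of each snapshot is holomorphic on a fixed disc, where it equals $\rho(1+O(|a|))$. For the first snapshot take $\rho=1/4$. Flipping all spins of the environment shows that this probability is even in $a$. By Cauchy's estimate, under $\mathcal M_\iota$ it equals
$$\rho\,\big(1+a^2s_n^\iota+O(a^4)\big),\tag{11}$$
uniformly in $n$ and in the snapshots.

Let $Q$ be the law at $a=0$. On snapshots $0,\dots,n$, the coefficient of $a^2$ in $(Q_1-Q_0)/Q$ is $\Omega_n=\sum_{m\le n}(s_m^1-s_m^0)$. We claim that $\Omega_n$ is bilinear in $(x_m)$ and $(y_m)$.

Treat $a,b,\theta$ as independent. By (2), only the coefficients of $ab$ and of $\theta$ enter $\Omega_n$. In Duhamel's expansion of either coefficient, each term factors over $i$, $j$ and the environment. Spin $i$ receives exactly one inserted operator, from the generator or the initial density, and this operator anticommutes with flipping $\sigma_i$. Relative to $Q$, the factor for $i$ is thus an odd function of at most two consecutive $x_m$. An odd function of two signs is linear. The same holds for $j$, which proves the claim.

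Let $\tilde x_0=x_0$ and $\tilde x_m=(x_m-e^{-\Delta}x_{m-1})/\sqrt{1-e^{-2\Delta}}$, and define $\tilde y_m$ likewise. The products $\tilde x_m\tilde y_{m'}$ are bounded and orthonormal under $Q$. So
$$\Omega_n=\sum_{m,m'\le n}\tilde x_m\tilde y_{m'}\cdot[a^2]\,(Q_1-Q_0)(\tilde x_m\tilde y_{m'}).$$
By Lemma 5, $[a^2](Q_1-Q_0)(x_my_{m'})=-2Y(|m-m'|\Delta)$. Hence
$$|s_n^1-s_n^0|=|\Omega_n-\Omega_{n-1}|=O\Big(\sum_m|Y(m\Delta)|\Big).$$
Now use (11), bound each conditional divergence by the chi-squared divergence, and apply the chain rule. ∎

*Proof of Theorem 3.* Let $K=\lceil\sqrt{\ell/\Delta}\,\rceil$, and with $x=e^{-u}$ set
$$Y^*(u)=x^{2K+1}(1-x^2)^2\prod_{n=1}^K\big(x^2-e^{-2n\Delta}\big),\qquad F=(1+\partial)^2Y^*.$$
The value $Y^*(n\Delta)$ is zero for $n\le K$, and has magnitude at most $e^{-2Kn\Delta}$ for $n>K$. Thus $\sum_n|Y^*(n\Delta)|=O(\alpha^2)$.

The functions $Y^*$ and $S^2\circ F-F(0)S^2$ both solve $(1+\partial)^2Y=F$ with $Y(0)=Y'(0)=0$, so they are equal. Also
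$$F(0)=8\prod_{n\le K}(1-e^{-2n\Delta})$$
lies between a positive constant and $8$.

The function $F$ is a combination of $e_n$ with odd $n\le4K+5$ and coefficients $e^{O(K)}$. Apply Lemma 8 with $\tau=e^{-\ell^{1/4}}$ and $N=\lceil2\ell^{3/4}\rceil$, and discard the terms with $|c_r|<20\alpha$. This leaves $O(\ell^{7/4})$ networks, each with $O(\sqrt\ell)$ nodes, such that
$$\Big\|F-\sum_rc_rC_r\Big\|_\circ=O(\ell^2\alpha),\qquad W:=\sum_r\sqrt{|c_r|}\le e^{O(\ell^{3/4})}.$$
Take their disjoint union as the environment, with
$$f=\frac1W\sum_r\sqrt{|c_r|}\,\sigma_{k_r},\qquad g=\frac1W\sum_r\operatorname{sign}(c_r)\sqrt{|c_r|}\,\sigma_{l_r}.$$
Then $W^2C=F+O(\ell^2\alpha)$, and so $W^2Y=Y^*+O(\ell^2\alpha)$, both in $\|\cdot\|_\circ$.

Choose $a$ with $2a^2C(0)=\alpha$, that is, $a^2=\alpha W^2/(2F(0)+o(1))$. The attaching couplings $a\sqrt{|c_r|}/W$ lie in $[\alpha,a]$, and the internal ones lie in $[\tau/N,\tau]$. For small $\alpha$, both models are therefore admissible and have at most $\ell^3$ nodes. Moreover,
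$$a^2\sum_n|Y(n\Delta)|=O(\ell^2\alpha^2),\qquad a^8\le\alpha^4e^{O(\ell^{3/4})}.$$
Lemma 9 gives $\mathrm{KL}\le(T+1)\alpha^4e^{O(\ell^{3/4})}$, and the Bretagnolle–Huber inequality completes the proof. ∎

## VI. Discussion

The factor $\log^2(1/\alpha)$ has a simple origin. An edge of strength $\alpha$ leaves a hidden network room to lose a power of $\alpha$ in amplitude, and this buys all odd decay rates up to order $\log(1/\alpha)$. By (6), the resulting memory is as short as the reciprocal of the sum of these rates. Theorem 1 shows that no bounded-degree network can conceal an edge for longer.

We have not optimized the dependence on $d$ and $\beta$, and the construction does not cover $d\le3$. Theorem 3 lets the degrees of the two observed nodes grow slowly, and we have no upper bound matching it. It cancels only the leading term in (11). If the later terms can be cancelled too, pair tests from intermittent observations would need time superpolynomial in $1/\alpha$.
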